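# The Exact Resistance Threshold for Variational Traps without Unanimity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cone pseudo-quasimetric version of Ekeland's variational principle due to Bao and Soubeyran provides a position from which no change is worthwhile to all members of a group at once. We determine how far this unanimity requirement can be relaxed. We consider $m$ agents who control separate actions in forward complete pseudo-quasimetric spaces and whose dissatisfactions are lower semicontinuous and bounded below. A move of the others may raise an agent's dissatisfaction by at most $K$ times the largest individual distance moved. For a worthwhile-to-change ratio $\lambda$, every such group has a position that no coalition of at least $k$ agents finds worthwhile to leave if and only if $\lambda>(m-k)K$. Strictly below the threshold our counterexamples are finite, and only one agent has an asymmetric distance. For symmetric distances and $k=1$ we prove the lower bound $K\sqrt{m-1}$. It follows that, for countably infinite groups, even the unanimous principle can fail however small $K>0$ is.

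**Key words and phrases.** Ekeland's variational principle, cone pseudo-quasimetric, variational trap, group dynamics, inertial Nash equilibrium.

**MSC.** 49J53, 90C29, 91A10.

## 1 Introduction

Ekeland's variational principle (abbr. EVP) [1] states that a lower semicontinuous function, bounded below on a complete metric space, has a point from which no move gains as much as $\lambda$ times its length. Németh [2] extended it to cone-valued metrics, and Cobzaş [3] gave a general form for asymmetric scalar distances. Bao and Soubeyran [4] allowed distances that are both cone-valued and asymmetric, in order to model groups. In their model, agent $j$ has a dissatisfaction $f^j$ and an inconvenience to change $q^j$. A move is *worthwhile* to this agent if it lowers $f^j$ by at least $\lambda q^j$. Their principle yields a *variational trap*: a position from which every move of positive length is opposed by some member.

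Such a trap relies on every member having a veto. The informal description in [4, Section 4.1] suggests a stronger property, namely that no member wants to leave. When agents control their own actions, the stronger property is the relevant one, since they can move without asking. This paper asks how far the conclusion of [4] can be improved in that direction.

Some limit on interaction is necessary, as matching pennies with high stakes shows. The setting of [4] supplies a natural one. For the positive orthant, its scalarized pseudo-quasimetric is $q=\max_j q^j$. We assume that a move of the others raises the dissatisfaction of an agent who stays by at most $Kq$. This bounds the *joint* effect of all the others, so one might expect a condition on $\lambda/K$ that does not involve the number $m$ of agents. When all changes have length one, $\lambda>K$ is indeed enough to stop every individual move.

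In general this expectation is wrong. Under the completeness, semicontinuity and boundedness assumptions of Definition 2.3, we prove the following.

- i) Every group has a position that no coalition of at least $k$ agents finds worthwhile to leave exactly when $\lambda>(m-k)K$ (Theorem 3.1). The case $k=m$ is the trap of [4]. For individual moves the threshold is $(m-1)K$, the same as if the effects of the others were allowed to add up.
- ii) For symmetric distances, the threshold for individual moves is at least $K\sqrt{m-1}$ (Proposition 3.3). We do not determine its exact value. Finite symmetric counterexamples need distances spread over a range exponential in $\lambda/K$, while a quadratic range suffices without symmetry (Proposition 3.4).
- iii) For countably infinite groups, which the model of [4] admits, the unanimous trap itself can fail to exist for any $K>0$ and $\lambda>0$ (Theorem 4.1).

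The existence half of i) is a short potential argument in the spirit of Monderer and Shapley [5]. Our main contribution is the matching lower bound. It comes from a group in which one agent runs a counter while the others share the digits of a copy of it.

Equilibria with costs to move have been studied for potential games [6, 7] and for population games [8]. Precup [9] obtained Nash-type equilibria from EVP under a matrix contraction condition. We assume no potential, convexity or contraction. The closest quantitative work known to us is that of Azrieli and Shmaya [10] on Lipschitz games, which we compare with ours in Remark 3.5.

Section 2 fixes the terminology. Section 3 proves the threshold and examines the role of symmetry. Section 4 treats quorums and infinite groups, and Section 5 concludes.

## 2 Basic Definitions and Preliminaries

### 2.1 Pseudo-quasimetric spaces

**Definition 2.1. (forward notions, cf. [4]).** A *pseudo-quasimetric* on a nonempty set $X$ is a function $q:X\times X\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. It is a *quasimetric* if $q(x,y)=0$ implies $x=y$.

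(i) A sequence $\{x_p\}$ is *forward Cauchy* if $\sup_{l\ge p}q(x_p,x_l)\to0$. It *forward converges* to $x$ if $q(x_p,x)\to0$.

(ii) The space is *forward complete* (forward-forward complete in [4]) if every forward Cauchy sequence forward converges.

(iii) A function $\varphi:X\to\mathbb R$ is *forward lower semicontinuous* if $\varphi(x)\le\liminf_p\varphi(x_p)$ whenever $\{x_p\}$ forward converges to $x$.

The only external result used in our proofs is the following. It is [3, Theorem 3.4] applied to the distance $(x,y)\mapsto q(y,x)$; see also [4, Corollary 3.10].

**Lemma 2.2. (scalar EVP).** *Let $(X,q)$ be forward complete, and let $\varphi:X\to\mathbb R$ be bounded below and forward lower semicontinuous. For every $x_0\in X$ and $\gamma>0$ there is $x_*\in X$ such that*

(i) $\varphi(x_*)+\gamma q(x_0,x_*)\le\varphi(x_0)$;

(ii) $\varphi(y)+\gamma q(x_*,y)>\varphi(x_*)$ *whenever* $q(x_*,y)>0$.

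### 2.2 Groups and traps

Let $J$ be a set of $m$ agents. Agent $j$ chooses an action in a pseudo-quasimetric space $(X^j,q^j)$ and has a dissatisfaction $f^j:X\to\mathbb R$, where $X=\prod_jX^j$. We write $(u,x^{-j})$ for the profile $x$ with $x^j$ replaced by $u$.

For $\Theta=\mathbb R^m_+$, the vector $q_\Theta(x,y)=(q^j(x^j,y^j))_{j\in J}$ is a cone pseudo-quasimetric. Its scalarization in [4] along $\mathbf e=(1,\dots,1)$ is
$$q(x,y)=\inf\{t\in\mathbb R\mid q_\Theta(x,y)\in t\mathbf e-\Theta\}=\max_{j\in J}q^j(x^j,y^j).$$

**Definition 2.3. ($K$-groups).** These data form a *$K$-group* if:

- (A1) **(boundedness)** each $f^j$ is bounded below;
- (A2) **(completeness and semicontinuity)** each $X^j$ is forward complete, and each function $f^j(\cdot,x^{-j})$ is forward lower semicontinuous;
- (A3) **(bounded spillover)** $f^j(y)-f^j(x)\le Kq(x,y)$ whenever $y^j=x^j$.

**Definition 2.4. (traps).** Fix $\lambda>0$. A move from $x$ to $y$ is a *worthwhile move of the coalition* $C\subset J$ if $y^j=x^j$ for $j\notin C$ and
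$$f^j(y)+\lambda q^j(x^j,y^j)\le f^j(x)\quad\text{for all }j\in C.$$
The profile $x$ is a *$k$-trap* if every such move with $|C|\ge k$ has $q(x,y)=0$. It is an *individual trap* if every such move with $|C|=1$ has $q(x,y)=0$.

An $m$-trap is precisely a point satisfying conclusion (ii) of [4, Theorem 3.2 and Corollary 3.9]. Every $1$-trap is an individual trap. Dividing $\lambda$ and all $f^j$ by $K$ preserves traps, so we may take $K=1$ in proofs.

**Lemma 2.5. (joint semicontinuity).** *In a $K$-group, $(X,q)$ is forward complete and each $f^j$ is forward lower semicontinuous on $X$.*

*Proof.* Completeness holds coordinatewise. If $q(x_p,x)\to0$, then (A2) and (A3) give
$$f^j(x)\le\liminf_p f^j(x_p^j,x^{-j})\le\liminf_p\big(f^j(x_p)+Kq(x_p,x)\big)=\liminf_p f^j(x_p).\qquad\square$$

## 3 The Resistance Threshold

**Theorem 3.1. (the exact threshold).** *Let $1\le k\le m$, $K>0$ and $\lambda>0$.*

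(i) *If $\gamma:=\lambda-(m-k)K>0$, then for every $K$-group of $m$ agents and every $x_0\in X$ there is a $k$-trap $x_*$ with*
$$\sum_jf^j(x_*)+\gamma q(x_0,x_*)\le\sum_jf^j(x_0).\tag{1}$$

(ii) *If $\lambda\le(m-k)K$, then some $K$-group of $m$ agents has no $k$-trap. Its dissatisfactions are bounded, one of its distances is a quasimetric, and all the others are metrics. If $\lambda<(m-k)K$, its action sets are finite. If $k=1$, it has no individual trap either.*

Both cases of (ii) are built from the following finite structure. We call agent $0$ the leader and agents $1,\dots,n$ the followers.

**Proposition 3.2. (a shared counter).** *Let $n\ge1$ be an integer and $\varepsilon>0$. There exist*

- *a finite set $T\subset[0,1)$ with least element $0$ and greatest element $\bar t>0$, and a number $\delta\in(0,1)$;*
- *finite metric spaces $(B^j,d^j)$, $1\le j\le n$, of diameter at most $1$;*
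- *functions $F^0,\dots,F^n:T\times B\to\mathbb R$, where $B=\prod_jB^j$ carries the maximum metric $d$,*

*with the following properties.*

(a) *For $j\ge1$, $F^j$ has values in $[0,1]$ and is nonincreasing in $t$. The function $F^0$ has values in $[-1,n]$, and $F^0(0,\cdot)=0$.*

(b) *$|F^j(t,b)-F^j(t,c)|\le d(b,c)$ if $j=0$, and also if $j\ge1$ and $b^j=c^j$.*

(c) *Every $(t,b)\in T\times B$ satisfies one of these conditions:*

- (c1) *$F^j(t,b)-F^j(t,c)\ge n\,d^j(b^j,c^j)$ for some $j\ge1$ and some $c\ne b$ that differs from $b$ only in coordinate $j$;*
- (c2) *$t<\bar t$ and $F^0(t,b)-F^0(t^+,b)=n\delta$, where $t^+$ is the successor of $t$ in $T$;*
- (c3) *$t=\bar t$ and $F^0(t,b)\ge n-\varepsilon$.*

*Proof of Theorem 3.1.* (i) By Lemma 2.5, Lemma 2.2 applies to $\varphi=\sum_jf^j$. It gives a point $x_*$ satisfying (1). Consider a worthwhile move from $x_*$ to $y$ of a coalition $C$ with $|C|\ge k$. Only members of $C$ move, so $\sum_{j\in C}q^j(x_*^j,y^j)\ge q(x_*,y)$. Applying (A3) to the agents outside $C$, we get
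$$\varphi(y)-\varphi(x_*)\le-\lambda q(x_*,y)+(m-k)Kq(x_*,y)=-\gamma q(x_*,y).$$
Lemma 2.2(ii) forces $q(x_*,y)=0$.

(ii) Let $K=1$ and $n=m-k$, so that $0<\lambda\le n$. It suffices to construct a $1$-group with agents $0,\dots,n$ and no individual trap. We then add $k-1$ agents, each with a single action and zero dissatisfaction. They can join any moving agent to form a coalition of size $k$.

**Case 1:** $\lambda<n$. Apply Proposition 3.2 with $\varepsilon=n-\lambda$. Let $f^j=F^j$ for all $j$, let $(X^j,q^j)=(B^j,d^j)$ for $j\ge1$, and let $X^0=T$ with
$$q^0(t,t')=\delta\ \text{ if }t<t',\qquad q^0(t,t')=1\ \text{ if }t>t',\qquad q^0(t,t)=0.$$
This is a quasimetric, because every path from $t$ to $t'\neq t$ contains a step in the direction of $t'-t$. Conditions (A1) and (A2) hold on finite quasimetric spaces.

Condition (A3) for the leader is (b). For a follower $j$, consider a move from $(t,b)$ to $(t',c)$ with $c^j=b^j$. If $t'<t$, then $F^j$ rises by at most $1=q^0(t,t')$. If $t'\ge t$, then
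$$F^j(t',c)\le F^j(t,c)\le F^j(t,b)+d(b,c).\tag{2}$$

At every profile some agent has a worthwhile move of positive length. Under (c1) it is a follower. Under (c2) the leader moves to $t^+$. Under (c3) the leader returns to $0$, travelling distance $1$ and gaining at least $n-\varepsilon=\lambda$.

**Case 2:** $\lambda=n$. For each integer $\nu\ge1$ apply Proposition 3.2 with $\varepsilon=2^{-\nu}$, and mark the resulting objects with the subscript $\nu$. Let $X^0=\{(\nu,t)\mid \nu\ge1,\ t\in T_\nu\}$. Put $q^0((\nu,t),(\nu,t'))=\delta_\nu$ for $t<t'$, and give all other ordered pairs of distinct points distance $1$. The pairs at distance less than $1$ form a transitive relation, and $q^0$ is a quasimetric. A forward Cauchy sequence is eventually nondecreasing within one finite set $T_\nu$, hence eventually constant. So $X^0$ is forward complete.

For $j\ge1$ let $X^j=\prod_\nu B^j_\nu$ with the supremum metric, which is complete. A profile $b$ of the followers has components $b(\nu)\in B_\nu$. Define
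$$f^0((\nu,t),b)=F^0_\nu(t,b(\nu))+2^{1-\nu},\qquad f^j((\nu,t),b)=F^j_\nu(t,b(\nu))\quad(j\ge1).$$
These functions are bounded. A sequence that forward converges in $X^0$ eventually equals its limit, and the same holds in each component of $X^j$. This gives (A2). Condition (A3) follows as in Case 1: for a follower, either the leader travels distance $1$, or $\nu$ is unchanged and (2) applies.

At the profile $((\nu,t),b)$, apply (c) to $(t,b(\nu))$. Conditions (c1) and (c2) give worthwhile moves as before. Under (c3) the leader moves to $(\nu+1,0)$, travelling distance $1$ and gaining at least
$$(n-2^{-\nu})+2^{1-\nu}-2^{-\nu}=n.$$
Hence there is no individual trap. $\square$

The proof of Proposition 3.2 is guided by an informal balance. Suppose a return of the leader of length $D$ gives each follower $D$ units to spend. Suppose also that each unit travelled by a follower costs that follower $n$ and gives one unit to every other agent. If all followers travel $v$, then $nv=D+(n-1)v$, so $v=D$. The leader collects $nD$, which just pays for the next return.

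The difficulty is to make all these transfers add up although (A3) allows only a maximum, and to do so without creating a trap at any other profile. We achieve this by letting the followers take turns on geometrically separated scales.

*Proof of Proposition 3.2.* Take an integer $M\ge2(n+1)^2+1$ and put
$$N=nM,\qquad\rho_i=M^{-i},\qquad\theta=\frac{2(n+1)}{M-1},\qquad\mu=n+(n+1)\theta,$$
$$R=n-1+M(\mu-n+1),\qquad D=R+1.$$
Then $\theta\le1/(n+1)$, $\mu\le n+1$ and $D\ge M$. Since $D/M\to1$ as $M\to\infty$, we may also assume
$$N(1-1/M)^2\ge(n-\varepsilon)D.\tag{3}$$
We first build unnormalized functions and distances, and divide by $D$ at the end.

**Step 1: actions.** Let $T=\{0,\rho_N,2\rho_N,\dots,1-\rho_N\}$. Identify $t\in T$ with its string $(t_1,\dots,t_N)$ of digits in base $M$. Follower $j$ *owns* the $M$ positions $i\equiv j\pmod n$, and $B^j$ is the set of assignments of digits to these positions. Thus $B$ is also identified with $T$.

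For $b^j\ne c^j$ put $d^j(b^j,c^j)=(1+\theta)\rho_i$, where $i$ is the first position owned by $j$ at which they differ. This is a metric of diameter at most $1$. Moreover,
$$d(b,c)=(1+\theta)\rho_i\quad\text{if $b$ and $c$ first differ at position }i.\tag{4}$$

**Step 2: the followers' dissatisfactions.** For $0\le i\le N$ let
$$I_i(b)=\sum_{l\le i}b_l\rho_l+[0,\rho_i).$$
These intervals are nested, and $I_0(b)=[0,1)$. For real $t\in[0,1)$ let $r_i(t)=t-\rho_i\lfloor t/\rho_i\rfloor$. For $1\le i\le N$ define
$$g^j_i(t,b)=\begin{cases}\operatorname{length}\big(I_i(b)\cap[t,1)\big)&\text{if $j$ does not own $i$},\\[2pt] \mu\big(r_i(t)\mathbf 1_{I_{i-1}(b)}(t)-\rho_i\mathbf 1_{I_i(b)}(t)\big)&\text{if $j$ owns $i$},\end{cases}$$
and put
$$G^j(t,b)=R(1-t)+\sum_{i=1}^Ng^j_i(t,b).$$
The term $g_i^j$ depends on $b$ only through $b_1,\dots,b_i$. Its oscillation, that is, its supremum minus its infimum over all $(t,b)$, is at most $2(n+1)\rho_i$. Hence
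$$\sum_{l>i}\operatorname{osc}g_l^j\le\theta\rho_i\qquad(0\le i\le N).\tag{5}$$
In particular, $\operatorname{osc}G^j\le R+\theta\le D$.

**Step 3: $G^j$ is nonincreasing in $t$.** Fix $b$. The terms not owned by $j$ are continuous in $t$. An owned term $g_i^j$ can jump only at a multiple of $\rho_i$. Its value there is nonpositive, because $r_i$ vanishes. Its left limit is nonnegative, because $r_i$ tends to $\rho_i$ and $I_i(b)\subset I_{i-1}(b)$. So all jumps of $G^j$ are downward.

On each interval $[\tau,\tau+\rho_N)$ with $\tau\in T$, all terms are affine. Let $\ell$ be the largest index for which $I_\ell(b)$ contains this interval. A term not owned by $j$ has slope $-1$ if $i\le\ell$, and slope $0$ otherwise. An owned term has slope $\mu$ if $i\le\ell+1$, and slope $0$ otherwise.

Suppose $j$ owns $p$ of the positions $i\le\min\{\ell+1,N\}$, so that $p\le M$. Between two consecutive positions of $j$ there are $n-1$ others. Therefore at least $(p-1)(n-1)$ terms have slope $-1$, and the slope of $G^j$ is at most
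$$-R-(p-1)(n-1)+p\mu=-R+n-1+p(\mu-n+1)\le0.$$

**Step 4: spillover between followers.** Let $b\ne c$ and $b^j=c^j$. The first position $i$ at which $b$ and $c$ differ is not owned by $j$. The terms before $i$ agree, and the $i$-th terms both lie in $[0,\rho_i]$. By (4) and (5),
$$|G^j(t,b)-G^j(t,c)|\le\rho_i+\theta\rho_i=d(b,c).$$

**Step 5: the first wrong digit is corrected.** Let $t\in T$ and $b\ne t$. Let $i$ be the first position with $b_i\ne t_i$, and let $j$ be its owner. Obtain $c$ from $b$ by replacing $b_i$ with $t_i$. Then $I_{i-1}(c)=I_{i-1}(b)$ and $t\in I_i(c)\setminus I_i(b)$. So $g_i^j$ falls by exactly $\mu\rho_i$, and the earlier terms do not change. By (5),
$$G^j(t,b)-G^j(t,c)\ge(\mu-\theta)\rho_i=n(1+\theta)\rho_i=n\,d^j(b^j,c^j).$$

**Step 6: the leader.** For $t\in T\setminus\{0\}$ let $i(t)$ be the position of its last nonzero digit. The number $t$ differs from its predecessor at this position. Exactly $M^i-M^{i-1}$ elements of $T$ have $i(t)=i$, so
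$$\sum_{t\in T\setminus\{0\}}\rho_{i(t)}=N(1-1/M).$$
Put $\eta=\rho_N/(nM)$ and
$$H(t)=\sum_{\tau\in T,\ 0<\tau\le t}\big(\rho_{i(\tau)}-n\eta\big).$$
Each summand lies between $(1-1/M)\rho_{i(\tau)}$ and $\rho_{i(\tau)}$. Thus $0\le H\le N$, and (3) gives $H(\bar t)\ge(n-\varepsilon)D$. Define
$$G^0(t,b)=\begin{cases}H(t)-\rho_{i(t)}&\text{if }t>0\text{ and }b_{i(t)}\ne t_{i(t)},\\ H(t)&\text{otherwise.}\end{cases}$$
Then $G^0(0,\cdot)=0$ and $-1\le G^0\le nD$.

If $G^0(t,b)\ne G^0(t,c)$, then $b$ and $c$ differ at position $i(t)$. By (4), the difference has absolute value $\rho_{i(t)}\le d(b,c)$.

If $b=t<\bar t$, then
$$G^0(t^+,b)=H(t^+)-\rho_{i(t^+)}=H(t)-n\eta=G^0(t,b)-n\eta.$$
If $b=t=\bar t$, then $G^0(t,b)=H(\bar t)\ge(n-\varepsilon)D$.

**Step 7: normalization.** Divide the metrics by $D$. Set $\delta=\eta/D$, $F^0=G^0/D$ and $F^j=(G^j-\min_{T\times B}G^j)/D$ for $j\ge1$. Steps 2, 3 and 6 give (a), and Steps 4 and 6 give (b). Step 5 gives (c1) when $b\ne t$. Step 6 gives (c2) or (c3) when $b=t$. $\square$

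In this construction the leader advances cheaply and returns at a high cost. The next result shows that the threshold grows with $m$ even without such asymmetry.

**Proposition 3.3. (a lower bound for metrics).** *If $0<\lambda<K\sqrt{m-1}$, then some $K$-group of $m$ agents with bounded dissatisfactions has no individual trap, and its action sets are $\mathbb Z$ and $m-1$ two-point subsets of $\mathbb R$, with the usual metric. The set $\mathbb Z$ may be replaced by a finite cycle.*

*Proof.* Let $K=1$ and $n=m-1$. Choose an integer $M\ge2$ such that $\alpha=1-1/M$ satisfies $\alpha n\ge\lambda^2$. Let $X^0=\mathbb Z$ and $X^j=\{0,M^j/\lambda\}$ for $1\le j\le n$. Let $w_j(x)\in\{1,\dots,2M^j\}$ be congruent to $x^0+\lambda x^j$ modulo $2M^j$. Define
$$f^0(x)=-\frac\alpha\lambda\sum_{j=1}^nw_j(x),\qquad f^j(x)=|w_j(x)-M^j|\quad(j\ge1).$$
Conditions (A1) and (A2) are clear. For $j\ge1$, $f^j(x)$ is the distance from $x^0+\lambda x^j$ to the odd multiples of $M^j$, so it satisfies (A3).

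Switching $x^j$ changes $w_j$ by $\pm M^j$. If the leader stays and $i$ is the largest index of a follower who switches, then $f^0$ changes by at most
$$\frac\alpha\lambda\sum_{j\le i}M^j\le\frac{M^i}\lambda.$$
The right side is the length of the move, so (A3) holds for the leader too.

If $w_j(x)=2M^j$ for some $j$, then follower $j$ gains $M^j$ by a switch of length $M^j/\lambda$. Otherwise, increasing $x^0$ by one increases every $w_j$ by one, and the leader gains $\alpha n/\lambda\ge\lambda$. Thus no profile is an individual trap.

All functions are $2M^n$-periodic in $x^0$. The same argument therefore works on $\mathbb Z/2M^n\mathbb Z$ with the quotient metric. $\square$

This example uses many scales. For metrics that is unavoidable, whatever the size of the group.

**Proposition 3.4. (the range of scales).** *Consider $K$-groups with finite action sets in which all nonzero individual distances lie in $[1,\Delta]$.*

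(i) *If all $q^j$ are metrics, an individual trap exists when $\lambda>K\Delta$, and also when $\lambda>4K(1+\log_2\Delta)$.*

(ii) *For every integer $a\ge1$, there is such a group with quasimetrics and $\Delta=4a^2$ that has no individual trap for $\lambda=aK$.*

*Proof.* Let $K=1$.

(i) Call $x$ *$(\sigma,\beta)$-stable* if
$$f^j(x)\le f^j(u,x^{-j})+\sigma q^j(x^j,u)+\beta\quad\text{for all $j$ and all }u\in X^j.$$
Let each $x^j$ minimize $h^j(u)=\max_{z\in X}f^j(u,z^{-j})$. By (A3),
$$f^j(x)\le h^j(x^j)\le h^j(u)\le f^j(u,x^{-j})+\Delta.$$
So $x$ is $(0,\Delta)$-stable, and it is an individual trap if $\lambda>\Delta$.

Given any $(\sigma,\beta)$-stable $x$, let $y^j$ minimize $f^j(\cdot,x^{-j})+(\sigma+4)q^j(x^j,\cdot)$. Comparison with $x^j$, together with stability, gives $q(x,y)\le\beta/4$. Minimality and the triangle inequality give
$$f^j(y^j,x^{-j})\le f^j(u,x^{-j})+(\sigma+4)q^j(y^j,u).$$
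By (A3) and symmetry, replacing $x^{-j}$ with $y^{-j}$ changes each side by at most $\beta/4$. Hence $y$ is $(\sigma+4,\beta/2)$-stable. If $\beta<4$, then $y=x$, and this point is $(\sigma+4,0)$-stable.

Starting from $(0,\Delta)$, we reach a $(4p,0)$-stable point after $p=1+\lfloor\log_2\Delta\rfloor$ steps. It is an individual trap when $\lambda>4p$.

(ii) Let $n=4a^2$. The leader chooses $t\in\{0,\dots,n\}$. Every increase of $t$ has length $1/(2a)$, and every decrease has length $2a$. Followers $1,\dots,n$ choose $x^j\in\{0,1\}$ with the usual metric. Put
$$f^j=\begin{cases}ax^j&\text{if }t<j,\\-ax^j&\text{if }t\ge j,\end{cases}\qquad f^0=\begin{cases}0&\text{if }t=0,\\ t/2+x^t-1&\text{if }t\ge1.\end{cases}$$
Each follower's function is nonincreasing in $t$ and has oscillation $2a$. For fixed $t$, the leader's function varies by at most $1$. So (A3) holds.

Some follower has a worthwhile switch unless $x^j=1$ exactly for $j\le t$. In that remaining case, the leader gains $1/2$ by moving to $t+1$ if $t<n$, and gains $2a^2$ by returning to $0$ if $t=n$. Both moves are worthwhile for $\lambda=a$. Multiplying all distances and dissatisfactions by $2a$ puts the nonzero distances in $[1,4a^2]$. $\square$

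**Remark 3.5.** (a) Suppose (A3) is weakened to $f^j(y)-f^j(x)\le K\sum_iq^i(x^i,y^i)$ for $y^j=x^j$. Lemma 2.5 remains valid, and for moves of a single agent the sum equals the maximum. The proof of Theorem 3.1(i) therefore still gives individual traps for $\lambda>(m-1)K$. By Theorem 3.1(ii), replacing the sum with the maximum does not lower this threshold at all.

(b) Azrieli and Shmaya [10, Propositions 2.3 and 5.1] study finite games in which each opponent can change a payoff by at most $K$. They show that a pure $2mK$-equilibrium exists, and that a pure $mK/8$-equilibrium need not exist for even $m$. This is the additive hypothesis of (a) with all changes of length one, and their lower bound comes from the accumulation of many opponents' effects. Under (A3), Proposition 3.4(i) with $\Delta=1$ shows that examples with unit lengths cannot give a lower bound above $K$.

(c) The finite examples in Theorem 3.1(ii) and Proposition 3.3 do not depend on a moving agent accepting ties. Constructing them for a slightly larger $\lambda$ makes each exhibited move strictly profitable to the agent who moves.

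## 4 An Application to Group Dynamics

### 4.1 Quorums in a finite group

Suppose a group lets any $k$ consenting members change their own actions. By Theorem 3.1, the least quorum that guarantees a trap in every $K$-group of $m$ agents is
$$k_{\min}=\max\{1,\ m+1-\lceil\lambda/K\rceil\}.$$
At most $\lceil\lambda/K\rceil-1$ members can thus be left out of a decision, however large the group is. For fixed $\lambda/K$, no fixed proportion below one is a sufficient quorum for all $m$.

If $k\ge k_{\min}$ and the action sets are finite, every succession of permitted worthwhile moves of positive length terminates, since each lowers $\sum_jf^j$. If $k<k_{\min}$, there are groups in which such a move is available at every position.

The principle of [4] also guarantees that the move from $x_0$ to the trap is worthwhile to everyone. Theorem 3.1 gives only the aggregate estimate (1), and for $k<m$ the individual guarantee is false. To see this, let agent $1$ choose $x^1\in\{0,1\}$ with the usual metric, and give all others a single action. Put $f^1=-\lambda x^1$, $f^m=Kx^1$, and $f^j=0$ otherwise. The only $k$-trap is $x^1=1$, where agent $m$ is worse off than at $x^1=0$.

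### 4.2 Infinite groups under unanimity

For a countably infinite set $J$, take $Z=\ell^\infty(J)$ with its positive cone $\Theta$, which is closed, solid and normal. Given closed sets $A^j\subset\mathbb R$, let
$$X=\{x\in\ell^\infty(J)\mid x^j\in A^j\text{ for all }j\},\qquad q_\Theta(x,y)=(|x^j-y^j|)_{j\in J}.$$
The scalarized distance is $q(x,y)=\|x-y\|_\infty$, and $X$ is complete.

Let $X$ be nonempty and let $f:X\to Z$ be bounded and Lipschitz. Then every hypothesis of [4, Corollary 3.9] holds except its condition on the cone. If the agents do not interact, that condition is not needed: Lemma 2.2 applies in each coordinate, and the boundedness of $f$ keeps the resulting point in $X$. One might hope that weak interaction is also enough. It is not.

**Theorem 4.1. (failure under arbitrarily weak interaction).** *For every $K>0$ and $\lambda>0$ there are a nonempty space $X$ as above and a bounded Lipschitz map $f:X\to\ell^\infty(J)$ satisfying (A3) such that every $x\in X$ admits $y\neq x$ with*
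$$f(y)+\lambda q_\Theta(x,y)\le_\Theta f(x).$$

*Proof.* Choose an integer $n>(\lambda/K)^2$. Let $X^i\subset\mathbb R$ and $f^i$, $0\le i\le n$, be the $K$-group of Proposition 3.3 with $X^0=\mathbb Z$. We replicate each agent and let the interaction depend only on tails, a device that goes back to Peleg [11].

Put $J=\{0,\dots,n\}\times\mathbb N$ and $A^{(i,p)}=X^i$. For $x\in X$ define
$$\hat x^i=\limsup_{p\to\infty}x^{(i,p)},\qquad f^{(i,p)}(x)=f^i\big(x^{(i,p)},\hat x^{-i}\big).$$
A bounded sequence in $X^i$ takes finitely many values. Hence $\hat x^i\in X^i$, and $x^{(i,p)}=\hat x^i$ for infinitely many $p$.

Since $|\hat x^i-\hat y^i|\le\|x-y\|_\infty$, the map $f$ inherits (A3). It is bounded. It is also Lipschitz, because distances between distinct points of $X$ are bounded away from zero.

Fix $x\in X$. The profile $\hat x$ is not an individual trap, so some agent $i$ has a worthwhile move from $\hat x^i$ to some $u\ne\hat x^i$. Choose $p$ with $x^{(i,p)}=\hat x^i$, and obtain $y$ from $x$ by changing this one coordinate to $u$. Then $\hat y=\hat x$. The move is therefore worthwhile to agent $(i,p)$. Every other agent has unchanged dissatisfaction and zero inconvenience. This gives the required inequality. $\square$

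## 5 Conclusions

For $K$-groups of $m$ agents, the unanimous trap of [4] can be strengthened to a trap against all coalitions of at least $k$ members exactly when $\lambda>(m-k)K$. For countably infinite groups ordered by the positive cone of $\ell^\infty$, no positive bound on spillovers guarantees even the unanimous trap.

The exact threshold for symmetric distances remains open. For individual traps it lies between $K\sqrt{m-1}$ and $K(m-1)$. Proposition 3.4 shows that symmetry changes the range of scales a counterexample needs, but we do not know whether it also changes the order of growth in $m$.
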